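# The Best Possible Objective Function for Training New Hidden Units in Constructive Neural Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **A constructive algorithm repeatedly installs the hidden unit that maximizes an objective function and then freezes its input weights. We determine what the best of all objective functions can guarantee. Every scale-invariant two-class target $f$ has a number $Z(f)$, defined by half-spaces alone, such that the smallest exponential error that can be guaranteed with $n$ hidden units, over all input distributions with irrelevant inputs, is exactly $Z(f)^n$. The lower bound covers every continuous objective function with any positive optimization tolerance, cascades of any depth, and any output layer. A known boosting criterion, computable in $O(N)$ time from $N$ patterns, attains it with one hidden layer. In particular, no objective function guarantees any progress on the exclusive-or of two signs, and networks with $q$ threshold units and a threshold output require $q^{\Theta(q)}$ frozen units in the worst case. For the classical objective functions and threshold units, the lower bound holds even under exact maximization, provided no half-space is free of one class.**

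Keywords— **Constructive algorithms, cascade-correlation, input weight freezing, lower bounds, boosting.**

## I. Introduction

Constructive algorithms replace the training of a whole network by a sequence of small problems. At each step a candidate hidden unit is trained to maximize an objective function, after which its input weights are frozen. In a *flat* network the candidate sees only the inputs. In a *cascade* [2] it also sees all earlier units, so the network becomes deeper as it grows. Since a frozen unit cannot be revised, everything depends on the objective function.

### A. Objective Functions in Use

Kwok and Yeung [1] compared the main choices. Let $e$ be the residual of the least-squares fit to the target by a bias and the installed units, and let $\Pi$ be the projection onto their span. For a candidate $g$, the population versions are

$$S_1=\frac{\langle e,g\rangle^2}{\|g\|^2},\quad S_2=\langle e,g\rangle^2,\quad S_3=\frac{\langle e,g\rangle^2}{\operatorname{Var}g},\quad S_{fujita}=\frac{\langle e,g\rangle^2}{\|g-\Pi g\|^2},\tag{1}$$

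with $0/0=0$. The last is the exact decrease in squared error [3]. As $e$ has mean zero, the covariance $S_{cascor}$ of [2] equals $\sqrt{S_2}$.

It is proved in [1] that $S_1$, $S_2$, $S_3$ and $S_{cascor}$ converge despite freezing. For a target that is a finite sum of hidden units, the squared error is $O(1/n)$, with a constant that can be taken independent of the input distribution and of the number of inputs. The objective functions were ranked mainly by simulation. Experiments have also been the main way of comparing flat and cascaded networks [4], and of comparing the local losses now used in layer-wise deep learning [5], [6], [7].

### B. How Much Can an Objective Function Achieve

Such comparisons leave three questions open:

1. **Which objective function**: Is there a best one among all that might be designed, and can it be computed in $O(N)$ time?
2. **Which architecture**: Can a suitable objective function exploit the depth of a cascade?
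3. **What freezing costs**: If a small network computes the target, how many frozen units are needed?

We answer all three for scale-invariant two-class targets. Our criterion is the one suggested by the rates in [1], namely the error that can be guaranteed from knowledge of the target alone. The answer is exact for each target and each network size. The criterion that attains it is due to Schapire and Singer [8]. Our contribution is the proof that no other does better.

### C. Organization of this Paper

Section II states the main result, and Section III relates it to earlier work. Section IV returns to the functions in (1) and discusses the assumptions. Examples follow in Section V and conclusions in Section VI. The Appendix contains the proofs and an extension to groups of hidden units.

## II. The Best Objective Function

Let $C_+,C_-\subset\Re^d$, $d\ge2$, be disjoint Borel sets of positive Lebesgue measure, each closed under multiplication by positive numbers. The *target* $f$ equals $\pm1$ on $C_\pm$. The network receives $x\in C_+\cup C_-$ together with further inputs $z\in\Re^m$ on which $f$ does not depend. An *environment* is a choice of $m\ge0$ and of a probability density for $(x,z)$ on $[-1,1]^{d+m}$. We write $y=f(x)$.

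The transfer function $\sigma:\Re\to[0,1]$ is nondecreasing, with limits $0$ and $1$. Examples are the logistic function and the *threshold* function $\mathbf 1\{\cdot>0\}$. When $h=(g_1,\dots,g_{k-1})$ has been installed, the candidates are

$$g=\sigma\big(w^Tx+a^Tz+b(h)\big).\tag{2}$$

The weights $w,a$ are unrestricted, and $b$ ranges over a prescribed family of Borel functions containing the constants. The constants alone give the flat network, and the affine functions give the cascade.

An *objective function* assigns at each step $k$ a score to the joint distribution of $(y,g_1,\dots,g_{k-1},g)$. We require only that the score be continuous under weak convergence, with activations ranging over the closure of the range of $\sigma$. It may be arbitrarily expensive, may change with $k$, and may be designed for the particular $f$. A *run with tolerance* $\eta$ installs at each step a candidate whose score is within $\eta$ of the supremum.

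An *algorithm* consists of an objective function, a tolerance $\eta>0$, and a rule for output training, all fixed before the environment. The rule may use full knowledge of the environment and may return any Borel function $F$ of the hidden units. We consider both the exponential error $\mathrm E\,e^{-yF}$ and the squared error.

The Bhattacharyya coefficient of two distributions is $\rho(P,Q)=\int\sqrt{dP\,dQ}$. For two coins with biases $c=(c_+,c_-)$ it is

$$\rho(c)=\sqrt{c_+c_-}+\sqrt{(1-c_+)(1-c_-)}.$$

For distributions $\nu_\pm$ with densities on $C_\pm$, put $c(w)=\big(\nu_+\{w^Tx>0\},\,\nu_-\{w^Tx>0\}\big)$. Define

$$Z(f)=\sup_{\nu_+,\nu_-}\ \inf_{w\ne0}\ \rho(c(w)).\tag{3}$$

Thus $Z(f)\in[0,1]$ measures how nearly the two classes can be made to look alike to every single half-space through the origin.

### A. Derivation for $S_*$

Start from $F_0=0$. For a candidate $g$ at step $k$, let

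$$W^1_\pm=\mathrm E\big[\mathbf 1\{y=\pm1\}e^{-yF_{k-1}}g\big],\qquad W^0_\pm=\mathrm E\big[\mathbf 1\{y=\pm1\}e^{-yF_{k-1}}(1-g)\big].$$

By convexity, the update $F_k=F_{k-1}+\beta_1g+\beta_0(1-g)$ has exponential error at most

$$\sum_{j=0,1}\big(W_+^je^{-\beta_j}+W_-^je^{\beta_j}\big).\tag{4}$$

Minimizing over the $\beta_j$ leads to the criterion of [8]:

$$S_*=-2\sqrt{W^1_+W^1_-}-2\sqrt{W^0_+W^0_-}.\tag{5}$$

As in [8], we fix a small $\tau>0$ and use $\beta_j=\frac12\ln\frac{W^j_++\tau}{W^j_-+\tau}$. The sample version of (5) consists of four sums over the patterns, so its value and each partial derivative take $O(N)$ time.

*Proposition 1:* $S_*$ is an objective function in the above sense. In every environment, every run with tolerance $\eta$ satisfies

$$\mathrm E\,e^{-yF_n}\le Z(f)^n+n(\eta+2\sqrt\tau),\qquad \mathrm E(y-\tanh F_n)^2\le2\,\mathrm E\,e^{-yF_n}.$$

(See Appendix A for the proofs.)

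### B. Optimality of $S_*$

This algorithm does not look ahead, never refits an output weight, and needs no connections between hidden units. The main theorem shows that none of these restrictions weakens its guarantee.

*Theorem 1:* Fix a target, a transfer function, an architecture (2), an objective function and a tolerance $\eta>0$. For every $n\ge1$ and $\epsilon>0$, there are an environment with equally likely classes and a run $h=(g_1,\dots,g_n)$ such that every Borel function $F$ satisfies

$$\mathrm E\,e^{-yF(h)}\ge Z(f)^n-\epsilon,\qquad \mathrm E\,(y-F(h))^2\ge Z(f)^{2n}-\epsilon.\tag{6}$$

Together with Proposition 1, this gives:

*Corollary 1:* For every target, transfer function, architecture and $n$,

$$\inf_{\text{algorithms}}\ \ \sup_{\text{environments, runs}}\ \mathrm E\,e^{-yF(g_1,\dots,g_n)}=Z(f)^n.$$

If $0<Z(f)<1$ and $\kappa=1/\ln(1/Z(f))$, the least number of hidden units that guarantees squared error $\epsilon<1$ lies between $\frac\kappa2\ln\frac1\epsilon$ and $\kappa\ln\frac2\epsilon+1$. If $Z(f)=1$, no number does.

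The proof uses the inputs $z$ as *decoys*. For each half-space in $x$ there is a decoy whose sign has nearly the same joint distribution with $y$, but which is independent of the other inputs given $y$. The objective function scores the two alike. Genuine half-spaces can be combined to compute $f$, whereas decoys supply only independent noisy votes.

The difficulty is that a hidden unit sees all the decoys. It could take their majority and predict $y$ at once, and a cascade of smooth units can form much more elaborate combinations. We prevent this by giving each decoy an independent random order of magnitude. Lemma 1 in the Appendix shows that *any $n$ linear forms in such inputs can be simulated, up to a small error in total variation, by reading the signs of only $n$ inputs.* A network with $n$ units sees its inputs through $n$ linear forms. The lemma therefore limits what it can know, whatever its depth.

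## III. Related Work on the Optimality Issue

Upper bounds for particular greedy rules go back to [9], [10], [11], [1] and were sharpened in [12], [13]. Matching lower bounds, such as those in [13], [14], concern one rule and a dictionary built to defeat it. Theorem 1 concerns all objective functions and ordinary neurons, and the dictionary may grow with the network.

The closest result is Freund's lower bound for boosting [15], [16, Section 13.2.2]. An adversarial weak learner with advantage $\gamma$ can force $\Omega(1/\gamma^2)$ rounds by returning independent noisy copies of the label. Our decoys borrow this idea. In that setting, however, the adversary supplies the hypotheses and the target is random. Here the target is given, and the algorithm searches globally over a class that contains both the units computing the target and all weighted votes of the decoys. Alon *et al.* [17] showed that Freund's bound can be beaten, with deeper aggregation rules, when the base class has bounded VC dimension. That guarantee depends on the dimension, and so on the number of inputs.

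Recent positive results on training one layer at a time [18], [19] assume hierarchical structure in the labels or the target. They do not address optimality among objective functions.

Lemma 1 combines the isolation argument of [20] with the maximal-volume principle [21]. Inputs spread over many scales are familiar from lower bounds on threshold degree [22]. Proposition 2 below reweights the inputs by a clipped residual, as in [23], [24]. Feeding the current output to the next learner is also analyzed in [25].

## IV. Some Practical Concerns

### A. The Classical Objective Functions

#### A.1 Exact Maximization

Theorem 1 produces one bad run. No more is possible at that level of generality, since a constant objective function permits every run. For the functions in (1), however, the failure does not depend on how near-ties are resolved.

Call $f$ *mixed* if every half-space $\{w^Tx>0\}$, $w\neq0$, meets both classes in positive measure. Every even target is mixed. So is every odd target on $\Re^d$ whose positive class is not a half-space up to a null set.

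*Theorem 2:* Let $f$ be mixed. Consider a cascade of threshold units trained with one of the functions in (1) or its square root. For every $n\ge1$ and $\epsilon>0$, there are an environment with equally likely classes and an $\eta>0$ such that (6) holds for **every** run with tolerance $\eta$. This includes every run with exact maximization.

#### A.2 Linear Output Units

The networks of [1] have a linear output unit. In a cascade, they still have a guarantee whenever any algorithm does.

*Proposition 2:* Let $Z(f)<1$. Suppose that each unit of a cascade attains at least half the supremum of one of the functions in (1). Then, in every environment, the residual after $n$ units satisfies

$$\|e_n\|^2\le\frac{128}{(1-Z(f))^2\,n}.$$

At fixed accuracy, cascade-correlation thus needs at most a constant times the square of the optimal number of units.

### B. The Assumptions

*Continuity.* For threshold units, the functions in (1) are continuous (Lemma 5), and so are criteria based on entropy or mutual information. For smooth units, (1) becomes continuous when a ridge penalty is used in the least-squares fits and a positive constant is added to each denominator.

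*Scale invariance.* Any two-class problem $f_0$ gives a scale-invariant one, $f(x_0,x)=f_0(x/x_0)$ for $x_0>0$, in which the bias input shares an unknown gain with the other inputs. The assumption cannot simply be omitted. If the classes are alternating disjoint closed intervals of $x_1$ and $\sigma$ is logistic, then $y=\psi(\sigma(x_1))$ for a continuous $\psi$. The objective function $-\mathrm E|y-\psi(g)|$ then succeeds with one unit.

*Worst-case environments.* Our environments have more than $n$ inputs and a wide dynamic range, and they depend on $n$. There is thus no conflict with convergence in a fixed environment [1], where a cascade may well be useful. As in [1], the output sees the inputs only through the hidden units.

## V. Examples

### A. Exclusive-or

If $f(-x)=f(x)$, symmetric $\nu_\pm$ give $c(w)=(\frac12,\frac12)$ for all $w$, so $Z(f)=1$. The simplest case is $f(x)=\operatorname{sgn}(x_1x_2)$. A cascade of three units computes it exactly:

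$$g_1=\mathbf 1\{x_1>0\},\quad g_2=\mathbf 1\{x_2>0\},\quad g_3=\mathbf 1\{g_1+g_2>\tfrac32\},\quad f=1-2g_1-2g_2+4g_3.$$

Yet no objective function guarantees a squared error below that of the output $0$, with any number of units. By Theorem 2, for each $n$ there is an environment in which every exact run of cascade-correlation with threshold units has squared error above $0.99$ after $n$ steps.

### B. Boolean Functions of Signs

*Proposition 3:* Let $f(x)=\phi(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_d)$, where $\phi:\{\pm1\}^d\to\{\pm1\}$ is not constant. Then

$$Z(f)=\max_{\pi_+,\pi_-}\min_i\ \rho\big(\pi_+\{s_i=1\},\pi_-\{s_i=1\}\big),$$

where $\pi_\pm$ ranges over distributions on $\phi^{-1}(\pm1)$. In particular, $Z(f)<1$ iff $\phi$ is linearly separable.

On these targets, constructive algorithms of unlimited depth have exactly the limitation of a single perceptron [26]. Even when a guarantee exists, it can be very expensive.

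*Corollary 2:* Consider the targets $\operatorname{sgn}\big(\theta+\sum_{j=1}^q\beta_j\operatorname{sgn}(w_j^Tx)\big)$. For each of them, $S_*$ guarantees squared error $\frac12$ with $q^{q+o(q)}$ units. When $q$ is a power of two, there is one for which every algorithm needs $q^{q/2-o(q)}$ units.

## VI. Conclusion

For scale-invariant two-class targets, and guarantees that hold in all environments, the questions of Section I-B have the following answers:

- The $O(N)$ function $S_*$ is optimal among all objective functions, simultaneously for all targets.
- Cascading does not improve the optimal guarantee.
- Freezing can cost $q^{\Theta(q)}$ units for a target with one hidden layer of size $q$, and unboundedly many for a cascade of three units.

A better guarantee requires a different kind of algorithm, for example one that revises old units, penalizes weights, or trains several units together. Appendix B treats the last option. The optimal objective function for general real-valued targets remains open.

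## APPENDIX

### A. Proofs

Write $d_{TV}$ for total variation distance. We use the following standard properties of $\rho$. It is multiplicative over product distributions, and it does not decrease when the same map is applied to both arguments. It satisfies $1-d_{TV}\le\rho\le\sqrt{1-d_{TV}^2}$. Moving one argument by $\delta$ in total variation changes it by at most $\sqrt{2\delta}$.

**Proof of Proposition 1.** By induction, the coefficients of $F_k$ depend continuously on the joint distribution, and hence so does $S_*$.

Let $R_k=\mathrm E\,e^{-yF_k}$. Each $\beta_j$ lies between $0$ and the (possibly infinite) minimizer of its convex term in (4), so $R_k\le R_{k-1}\le1$. That term is at most

$$\sqrt{W^j_+(W^j_-+\tau)}+\sqrt{W^j_-(W^j_++\tau)}\le2\sqrt{W^j_+W^j_-}+\sqrt\tau\Big(\sqrt{W^j_+}+\sqrt{W^j_-}\Big).$$

The four $W$'s sum to $R_{k-1}$. Therefore $R_k\le-S_*(g_k)+2\sqrt\tau$.

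Put $W_\pm=W_\pm^0+W_\pm^1$. If either vanishes, then $S_*\equiv0$. Otherwise let $\nu_\pm$ be the distributions of $x$ in the two classes after reweighting by $e^{-yF_{k-1}}$. As $\lambda\to\infty$,

$$S_*(\sigma(\lambda w^Tx))\to-2\sqrt{W_+W_-}\,\rho(c(w)).$$

In both cases $\sup S_*\ge-Z(f)R_{k-1}$, so $R_k\le Z(f)R_{k-1}+\eta+2\sqrt\tau$. This gives the first claim. The second follows from $(y-\tanh F)^2=4(1+e^{2yF})^{-2}\le2e^{-yF}$. □

Let $A$ be a real matrix with $m$ columns. Call $I\subseteq\{1,\dots,m\}$ a *basis* if the columns $A_I$ form a basis of the column space. For $z$ with nonzero coordinates, let $I(z)$ be the basis that maximizes

$$\ell(I)=\tfrac12\ln\det(A_I^TA_I)+\sum_{i\in I}\ln|z_i|,$$

with ties broken in a fixed order. It does not depend on the signs of the $z_i$. Let $z_I$ be $z$ with the coordinates outside $I$ set to zero.

*Lemma 1:* Let $K\ge1$ and $z_i=s_ie^{J_i}$, where $J_1,\dots,J_m$ are independent and uniform on $[-K,0]$, and $s\in\{\pm1\}^m$ is independent of $J$. For every $A$, with $I=I(z)$,

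$$d_{TV}\big((I,z_{I^c},Az),\ (I,z_{I^c},Az_I)\big)\le\delta(m,K)\equiv\frac{2m(\ln(4m^2K)+2)}K.$$

*Proof.* We may fix $s$ and assume $A\ne0$. Using orthonormal coordinates on the column space, we may also assume that $A$ has full row rank. Put $L=\ln(4m^2K)>1$.

For each $i$, subtract the maximum of $\ell$ over bases avoiding $i$ from its maximum over bases containing $i$. The difference is $J_i$ plus a possibly infinite quantity independent of $J_i$. It therefore lies in $[-L,L]$ with probability at most $2L/K$. Let $\mathcal E$ be the event that this happens for no $i$ and that all $J_i\in[-K+1,-1]$. Then $\Pr(\mathcal E^c)\le2m(L+1)/K$. On $\mathcal E$, the value $\ell(I)$ exceeds that of every other basis by more than $L$.

For $j\notin I$, write $A_j=\sum_{i\in I}t_{ij}A_i$. By Cramer's rule, $|t_{ij}|=|\det A_{I-i+j}|/|\det A_I|$. Hence $|t_{ij}z_j|\le e^{-L}|z_i|$ on $\mathcal E$. Define $\Psi$ on $\mathcal E$ by

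$$\Psi(z)_i=z_i+\sum_{j\notin I}t_{ij}z_j\quad(i\in I),\qquad\Psi(z)_j=z_j\quad(j\notin I).$$

Then $Az=A\Psi(z)_I$. Each coordinate changes by a fraction at most $me^{-L}=1/(4mK)$. So the signs are preserved, and the logarithms $\ln|z_i|$ change by at most $\frac12$ in total. It follows that $\Psi(z)$ lies in the support of $z$ and that $I(\Psi(z))=I(z)$.

On each set $\mathcal E\cap\{I(z)=I\}$, the map $\Psi$ is linear with determinant one, and these sets have disjoint images. Thus $\Psi$ is injective and preserves Lebesgue measure. The density $p(z)=\prod_i(K|z_i|)^{-1}$ satisfies $p(\Psi(z))\ge(1-\frac1{4K})p(z)$. Hence, for every Borel set $B$,

$$\Pr(\mathcal E,\ \Psi(z)\in B)\le\Pr(z\in B)+\tfrac1{4K}.$$

On $\mathcal E$, the first triple in the lemma equals the second triple evaluated at $\Psi(z)$. Their distance is therefore at most $\Pr(\mathcal E^c)+\frac1{4K}\le\delta(m,K)$. □

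*Lemma 2:* Let $J_0$ be uniform on $[-K,0]$ and independent of the real random pair $(T,V)$. For $\lambda>0$ and $0<\omega<1$,

$$\mathrm E\big|\sigma(T+\lambda Ve^{J_0})-\sigma(T+\lambda\operatorname{sgn}(V)e^{J_0})\big|\le\Pr\big(|V|\notin[\omega,1/\omega]\big)+\frac{\ln(1/\omega)}K.$$

*Proof.* Fix $T$ and $V$ with $|V|\in[\omega,1/\omega]$. The function $\psi(j)=\sigma(T+\lambda\operatorname{sgn}(V)e^j)$ is monotone with values in $[0,1]$. So $\int_\Re|\psi(j+\ln|V|)-\psi(j)|\,dj\le\big|\ln|V|\big|$. Divide by $K$ and average. □

*The environments.* Fix $n$ and $\nu_\pm$, and a compact set $\mathcal T\subseteq[0,1]^2$ containing every $c(w)$. Put $\zeta=\min_{\mathcal T}\rho$. A random sign $s$ has *type* $c$ if $\Pr(s=1\mid y=\pm1)=c_\pm$.

For an integer $t\ge2$, choose a finite $1/t$-net of $\mathcal T$ in the maximum norm, contained in $\mathcal T$. Allot $nt$ indices to each type in the net, and let $m$ be the total number of indices. Choose $K\ge t$ with $\delta(m,K)\le1/t$. In the environment $\mu_t$, the label $y$ is uniform. Given $y$, the following are drawn independently:

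- the direction $v=x'/|x'|$ of a sample $x'$ from $\nu_y$;
- numbers $J_0,\dots,J_m$, uniform on $[-K,0]$;
- signs $s_1,\dots,s_m$ of the allotted types.

Set $x=e^{J_0}v$ and $z_i=s_ie^{J_i}$. Then $(x,z)$ has a density and $f(x)=y$.

Call a unit *blind* if $w=0$ in (2). Below, $o(1)$ tends to zero as $t\to\infty$, uniformly in all weights and in $b$.

*Lemma 3:* If $h$ is a network of $n$ blind units, its distributions given $y=1$ and $y=-1$ have Bhattacharyya coefficient at least $\zeta^n-o(1)$.

*Proof.* The vector $h$ is a function of $Az$, where the $n$ rows of $A$ are the weight vectors $a$. Given $y$, Lemma 1 puts $Az$ within $1/t$ of $Az_I$, which is a function of $(J,s_I)$. Now $J$ is independent of $(y,s)$ and determines $I$, and $|I|\le n$. So the coefficient for $(J,s_I)$ is $\mathrm E\prod_{i\in I}\rho(\text{type of }s_i)\ge\zeta^n$. □

The next lemma uses the Wasserstein distance, which is the least expected Euclidean distance over all couplings.

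*Lemma 4:* Let $h$ be a network of fewer than $n$ blind units, and let $T=a^Tz+b(h)$. For $c\in\mathcal T$, let $\xi_c=se^{J_0}$, where $s$ has type $c$ and is independent of $(z,J_0)$ given $y$.

(a) For $w\ne0$, the distributions of $(y,h,\sigma(T+w^Tx))$ and $(y,h,\sigma(T+|w|\xi_{c(w)}))$ are at distance $o(1)$.

(b) For $c\in\mathcal T$ and $\lambda>0$, there is an index $i$ such that the distributions of $(y,h,\sigma(T+\lambda\xi_c))$ and $(y,h,\sigma(T+\lambda z_i))$ are at distance $o(1)$, uniformly in $c$ and $\lambda$.

*Proof.* (a) Apply Lemma 2 with $V=w^Tv/|w|$, $\lambda=|w|$ and $\omega=e^{-\sqrt K}$. The sign of $V$ has type $c(w)$ and the required independence. Since $v$ has a fixed density on the sphere, $\Pr(|V|<\omega)\to0$ uniformly in $w$.

(b) Replacing $c$ by a nearest type in the net costs $1/t$ in total variation. The pair $(h,T)$ is a function of $Az$ for a matrix $A$ with at most $n$ rows. Since $|I|\le n$, one of the $nt$ indices of this type has $\Pr(i\in I)\le1/t$, and this probability does not depend on $y$.

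Let $I'$ be the best basis avoiding $i$, and put $U=Az_{I'}$. Then $U$ does not depend on $z_i$, and $U=Az_I$ whenever $i\notin I$. Given $y$, Lemma 1 shows that for every Borel set $B$,

$$\Pr((Az,z_i)\in B)\le\tfrac1t+\Pr(i\notin I,\ (Az,z_i)\in B)\le\tfrac2t+\Pr((U,z_i)\in B).$$

So $(Az,z_i)$ is within $2/t$ of $(U,z_i)$, which has the distribution of $(U,\xi_c)$. In particular $Az$ is within $2/t$ of $U$, so $(U,\xi_c)$ is within $2/t$ of $(Az,\xi_c)$. The total error is at most $5/t$. □

**Proof of Theorem 1.** Let $\mathcal T$ be the closure of $\{c(w):w\neq0\}$. By (3), we can choose $\nu_\pm$ to make $\zeta$ as close to $Z(f)$ as we wish.

Distributions on a compact set form a compact space under the Wasserstein distance, which metrizes weak convergence. So the scores of the first $n$ steps are uniformly continuous. By Lemma 4, the following holds for large $t$: if the installed units are blind, then every candidate can be replaced by a blind candidate whose score is smaller by at most $\eta/2$. At each step, take a candidate within $\eta/2$ of the supremum and install its replacement. This is a run with tolerance $\eta$, and all its units are blind.

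Let $P_\pm$ be the distributions of $h$ in the two classes, and let $\bar y=\mathrm E[y\mid h]$. Then

$$\mathrm E\,e^{-yF}=\tfrac12\int(e^{-F}dP_++e^FdP_-)\ge\rho(P_+,P_-),$$

$$\mathrm E(y-F)^2\ge\mathrm E(1-\bar y^2)\ge\Big(\mathrm E\sqrt{1-\bar y^2}\Big)^2=\rho(P_+,P_-)^2.$$

Lemma 3 now gives (6). □

*Lemma 5:* For threshold units, the functions in (1) are continuous in the distribution of $(y,h,g)$.

*Proof.* Keep a maximal set of regressors that are linearly independent on the support. By the Cauchy–Binet formula, the least-squares coefficient vector is a convex combination of the solutions of the nonsingular square subsystems [28]. The data are binary, so there are finitely many such solutions. The coefficients can therefore be chosen in a compact set that does not depend on the distribution.

The minimum squared error is consequently continuous, and so is its decrease $S_{fujita}$. When distributions converge, every cluster point of the coefficients is optimal for the limit, whose residual is unique on its support. Hence $\langle e,g\rangle$ is continuous. Finally, $e$ is uniformly bounded and has mean zero, so $\langle e,g\rangle=O(\min(\mathrm Eg,1-\mathrm Eg))$. Thus $S_1$ and $S_3$ tend to zero where their denominators vanish. □

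**Proof of Theorem 2.** Take nearly optimal $\nu_\pm$ in (3), and mix into each a small amount of the Gaussian distribution conditioned on $C_\pm$. Since $f$ is mixed and $c(w)$ is continuous on the sphere, the points $c(w)$ form a compact subset of $(0,1)^2$. Let $\mathcal T\subset(0,1)^2$ be a small compact neighborhood of this set. Again $\zeta$ can be made as close to $Z(f)$ as we wish.

For each $t$, take any run in $\mu_t$ with tolerance $1/t$. Let $\hat g_1,\dots,\hat g_n$ be the network obtained by setting all its weights $w$ to zero. We claim that

$$\Pr(g_k\ne\hat g_k)\to0\qquad(k=1,\dots,n).\tag{7}$$

Given (7), Lemma 3 and the last two inequalities in the proof of Theorem 1 yield (6) for all large $t$. The runs were arbitrary, so for some $t$ every run satisfies (6).

Suppose that (7) holds before step $k$. Then the earlier units $h$ agree with their blind versions $\hat h$ with probability tending to one, and the two can be interchanged in all limits. Let $w,a,b$ be the parameters of $g_k$, and put

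$$T=a^Tz+b(\hat h),\qquad Q=\{|w|e^{J_0}>|T|\}.$$

Outside $Q$ we have $g_k=\hat g_k$ almost surely on $\{h=\hat h\}$. It suffices to show that $\Pr(Q)\to0$.

Suppose not. Pass to a subsequence on which $\Pr(Q)$ has a positive limit, $c(w)$ converges to an interior point $c$ of $\mathcal T$, and the following finite tables converge:

$$P(y,h)=\lim\Pr(y,\hat h=h),\quad\alpha(y,h)=\lim\Pr(y,\hat h=h,Q),\quad\beta(y,h)=\lim\Pr(y,\hat h=h,Q^c,T>0).$$

Then $\alpha\ne0$. The *table* of a candidate $g'$ is $\Pr(y,h,g'=1)$. Call $G'$ *attainable* if it is a limit of tables of candidates along a further subsequence. By Lemma 4(a), the table of $g_k$ converges to $G=\beta+\alpha c_y$. By Lemma 4(b), $\beta+\alpha c'_y$ is attainable for every $c'\in\mathcal T$. By Lemma 5, $G$ maximizes the chosen function in (1) among attainable tables, also when its square root is used. Call the maximum $S$.

*Step 1: $\alpha(1,h)$ and $\alpha(-1,h)$ vanish together, and likewise for $P$.* The pair $(\hat h,\mathbf 1_Q)$ is a function of $(Az,J_0)$, where $A$ has at most $n$ rows. By Lemma 1 we may replace $Az$ by $Az_I$. The likelihood ratio of $(J_0,J,s_I)$ between the classes is bounded above and below independently of $t$, because $|I|\le n$ and $\mathcal T$ is a compact subset of $(0,1)^2$. These bounds pass to the limit.

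*Step 2: $S>0$.* By Step 1, the residual $e$ under $P$ is nonzero. Lemma 4(b) with $T=0$ shows that $Pc'_y$ is attainable. Its inner product with $e$ is $(c'_+-c'_-)\|e\|^2/2$, which is nonzero for some $c'\in\mathcal T$.

*Step 3: $G$ maximizes a linear functional.* Identify a table $G'$ with $g'=G'/P\in L^2(P)$, and $G$ with $g$. For binary units, the four denominators in (1) become

$$D(g')=\langle1,g'\rangle,\qquad1,\qquad\langle1,g'\rangle-\langle1,g'\rangle^2,\qquad\langle1,g'\rangle-\|\Pi g'\|^2.$$

Each is concave, and its gradient is an affine function of $h$. The convex function $\langle e,g'\rangle^2-S\,D(g')$ is nonpositive on attainable tables and zero at $g$. By Step 2, $\langle e,g\rangle\neq0$, so its gradient at $g$ can be written as $2\langle e,g\rangle(y-u(h))$ with $u$ affine. By convexity, $G$ maximizes

$$\Lambda(G')=\langle e,g\rangle\sum_{y,h}(y-u(h))\,G'(y,h)$$

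among attainable tables. Since $c$ is interior to $\mathcal T$, it follows that

$$\sum_h(y-u(h))\,\alpha(y,h)=0\qquad\text{for }y=1\text{ and for }y=-1.\tag{8}$$

In particular, $\Lambda(G)=\Lambda(\beta)$ and $\Lambda(\alpha)=0$.

*Step 4: comparison with thresholds of $u$.* Let $\theta$ be a number that is not a value of $u$, and put $V=\pm(u(\hat h)-\theta)$. By Lemma 2, the table of $\mathbf 1\{T+|w|Ve^{J_0}>0\}$ converges to $\beta+\alpha\mathbf 1\{V>0\}$. For each fixed value of $J_0$, this unit is a cascade candidate. As $J_0$ is independent of $(y,z)$, its table is an average of tables of candidates. By compactness, the supremum of $\Lambda$ over the candidates in $\mu_t$ has upper limit at most $\Lambda(G)$. Therefore

$$\Lambda(\alpha\mathbf 1\{u>\theta\})\le0,\qquad\Lambda(\alpha\mathbf 1\{u<\theta\})\le0.$$

These two numbers sum to $\Lambda(\alpha)=0$, so both vanish.

For a value $p$ of $u$, let $\alpha_\pm(p)$ be the sum of $\alpha(\pm1,h)$ over $\{u(h)=p\}$. Taking $\theta$ just above and just below $p$ gives

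$$(1-p)\,\alpha_+(p)=(1+p)\,\alpha_-(p).$$

By Step 1, either $\alpha_\pm(p)$ are both zero, or both are positive and then $p<1$. Since $\alpha\ne0$, we get $\sum_p(1-p)\alpha_+(p)>0$. This contradicts (8) and proves (7). □

**Proof of Proposition 2.** Let $u$ be the current output, $e=y-u$, and $\gamma=1-Z(f)$. Let $\Delta$ be the supremum of $|\langle e,g\rangle|$ over candidates. The indicators of $\{u>1\}$, $\{u<-1\}$ and $\{w^Tx>0\}$ are pointwise limits of candidates. For example, the first is the limit of $\sigma(\lambda(u-1)-\sqrt\lambda)$. Hence

$$\mathrm E(u-1)_+\le-\mathrm E[e\mathbf 1\{u>1\}]\le\Delta,$$

and similarly $\mathrm E(-1-u)_+\le\Delta$.

Let $\bar u$ be $u$ clipped to $[-1,1]$, and let $\bar e=y-\bar u$, so that $y\bar e=|\bar e|$. Then $\mathrm E|\bar e-e|\le2\Delta$, and $|\mathrm E[(\bar e-e)\mathbf 1_B]|\le\Delta$ for every event $B$. Reweight the environment by $|\bar e|$. Let $W_\pm$ be the masses of the classes and $\nu_\pm$ the normalized distributions of $x$ in them. We have

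$$|W_+-W_-|\le\Delta,\qquad|W_+c_+(w)-W_-c_-(w)|\le2\Delta.$$

Thus $(W_++W_-)|c_+(w)-c_-(w)|\le6\Delta$. By (3), $\sup_w|c_+(w)-c_-(w)|\ge\gamma$, so $W_++W_-\le6\Delta/\gamma$. This also holds if one mass is zero. Therefore

$$\|e\|^2=\mathrm E[ey]\le W_++W_-+2\Delta\le8\Delta/\gamma.$$

Since $S_2\le S_1\le S_3\le S_{fujita}$, the next unit lowers the squared error by at least $\Delta^2/2\ge\gamma^2\|e\|^4/128$. So $1/\|e\|^2$ grows by at least $\gamma^2/128$ at each step, unless $e$ becomes zero. □

**Proof of Proposition 3.** Taking coordinate vectors for $w$ in (3) gives "$\le$". Conversely, given $\pi_\pm$, let $x_i=s_ie^{J_i}$ with $s$ drawn from $\pi_y$. Apply Lemma 1 with $A=w^T$. It puts $c(w)$ within $\delta(d,K)$ of a convex combination of the types of the signs $\pm s_i$. The function $\rho$ is concave and continuous, and takes the same value on the types of $s_i$ and $-s_i$. Letting $K\to\infty$ gives "$\ge$".

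The maximum equals one iff some $\pi_+$ and $\pi_-$ have the same mean, that is, iff the convex hulls of $\phi^{-1}(1)$ and $\phi^{-1}(-1)$ meet. □

**Proof of Corollary 2.** Let $\phi$ be the threshold function on $\{\pm1\}^q$ computed by the output unit. Let $B$ be the least value of $\sum_j|\beta_j|$ subject to $\phi(s)(\theta+\beta^Ts)\ge1$ for all $s$. Cramer's rule and Hadamard's inequality, applied at a vertex of this polyhedron, give $B\le q(q+1)^{(q+1)/2}$. For any $\nu_\pm$, taking expectations in the two classes shows that $|c_+(w_j)-c_-(w_j)|\ge1/B$ for some $j$. So $Z(f)\le\sqrt{1-B^{-2}}$, and Proposition 1 gives the upper bound.

Håstad [27] proved that, for $q$ a power of two, some threshold function $\phi$ has a weight of size at least $q^{q/2-o(q)}$ in every integer representation. Rounding $(q+1)(\theta,\beta)$ gives an integer representation, so $B\ge q^{q/2-o(q)}$ for this $\phi$. By duality, the convex hulls of $\phi^{-1}(\pm1)$ are at distance $2/B$ in the maximum norm. For $f(x)=\phi(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_q)$, Proposition 3 then gives $Z(f)\ge1-1/B$. Hence $Z(f)^{2n}>\frac12$ for $n<B/4$, and Theorem 1 applies. □

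### B. Groups of Hidden Units

Kwok and Yeung [1] suggest adding several units at once. Suppose that each step installs a layer of $r$ units of the form (2), where $h$ consists of the earlier layers. The objective function now scores the joint distribution of $y$, $h$ and the whole new layer. Define $Z_r(f)$ as in (3), using the Bhattacharyya coefficient of the sign vector $(\operatorname{sgn}w_1^Tx,\dots,\operatorname{sgn}w_r^Tx)$ and taking the infimum over nonzero $w_1,\dots,w_r$.

*Theorem 3:* The best guarantee on the exponential error after $n$ layers lies between $Z_r(f)^{rn}$ and $Z_r(f)^n$. For the targets of Proposition 3, $Z_r(f)<1$ iff $\phi$ is the sign of a polynomial of degree at most $r$.

The width of a frozen layer thus plays the role of the order of a perceptron [26]. The parity of $r+1$ signs has a guarantee with layers of $r+1$ units, and none with any number of layers of $r$ units.

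*Proof.* For the upper bound, repeat the proof of Proposition 1 with $g$ and $1-g$ replaced by the $2^r$ products that contain, for each unit of the layer, either its activation or one minus its activation. These are nonnegative and sum to one. The term $2\sqrt\tau$ becomes $2^{(r+1)/2}\sqrt\tau$.

For the lower bound, a type is now a pair of distributions on $\{\pm1\}^r$, and $\mathcal T$ is the closure of the types of the sign vectors above. Take a $1/t$-net in total variation, and allot $rnt$ blocks of $r$ inputs to each type in it. With $m$ the total number of inputs, choose $K$ as before. Block $i$ has coordinates

$$z_{ij}=s_{ij}\exp(J'_i+J_{ij}),\qquad j=1,\dots,r,$$

and $x=e^{J'_0}v$. Here $s_i$ has the allotted type, the $J_{ij}$ are uniform on $[-K,0]$, and the $J'_i$ are uniform on $[-tK,0]$, all independently given $y$. The lemmas carry over as follows.

- Conditioning on $J'$ only rescales the columns of $A$, so Lemma 1 holds unchanged.
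- In Lemma 3, $A$ has $rn$ rows, so $I$ meets at most $rn$ blocks. A part of a sign vector has at least the Bhattacharyya coefficient of the whole. The bound becomes $\zeta^{rn}-o(1)$.
- In Lemma 4(a), apply Lemma 2 twice to each unit, with $tK$ in place of $K$. First replace $w_j^Tx$ by $|w_j|\operatorname{sgn}(w_j^Tv)e^{J'_0}$. Then insert an independent factor $e^{J_{0j}}$, taking $\omega=e^{-K}$, at a cost of $1/t$. The layer now reads a block that is independent of $z$ given $y$. If $w_j=0$, any direction may be used to define the type.
- In Lemma 4(b), some block of the required type meets $I$ with probability at most $1/t$. Use the best basis avoiding that block.

The proof of Theorem 1 now gives the bound $Z_r(f)^{rn}$.

Finally, suppose that $\phi\,p\ge1$ on the cube for a polynomial $p$ of degree at most $r$, whose coefficients have absolute sum $B$. For any $\nu_\pm$, the two expectations of some monomial differ by at least $2/B$. Hence $Z_r(f)\le\sqrt{1-B^{-2}}$.

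If there is no such polynomial, the separation theorem gives $\pi_\pm$ with equal moments up to order $r$, and so with equal marginals on every $r$ coordinates. Take $x_i=s_ie^{J_i}$ with $s$ drawn from $\pi_y$. For any $A$ with $r$ rows, $Ax_I$ has the same distribution in both classes. By Lemma 1, the two distributions of $Ax$ are within $2\delta(d,K)$. Letting $K\to\infty$ gives $Z_r(f)=1$. □
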